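# Almost sure convergence of black-box multi-objective evolutionary algorithms to a *B*-Pareto set: the exact population size for convex and Hölder problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *B*-Pareto set consists of $N$ Pareto solutions whose smallest mutual distance in the objective space is as large as possible. Chen, Zou and Xie stated that a multi-objective evolutionary algorithm (MOEA) converges almost surely to such a set on convex problems with simply connected fronts, using a fitness function computed from the unknown Pareto front. This paper obtains convergence from function values alone, for every continuous problem on a box whose objectives are each convex or Hölder continuous. No shape is assumed for the front. We also determine the population size that is needed. For problems with at least five variables, a convergent $(\mu+\lambda)$ MOEA with $\mu\ge N$ exists if and only if there are two objectives or $\mu+\lambda\ge 2N$. Sufficiency holds for any number of variables. Necessity already holds on convex problems, and it applies to non-elitist algorithms with unlimited auxiliary memory. Finally, no MOEA converges on all continuous problems.

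*Keywords:* Multi-objective optimization; Evolutionary algorithm; Convergence; Diversity; Archiving; Lower bound

## 1. Introduction

Multi-objective evolutionary algorithms (MOEAs) are applied to multi-objective optimization problems (MOPs) about which little is known beyond the values of the objectives. They return a few solutions, which should be close to the Pareto front and well spread over it. The early convergence theorems of Rudolph and Agapie [14] and Hanne [7] address only the first requirement.

Diversity entered the theory through approximation guarantees. Laumanns et al. [10] and Schütze et al. [15] analyzed archives based on $\epsilon$-dominance, whose size depends on $\epsilon$ and on the problem. Laumanns and Zenklusen [11] obtained $\epsilon$-approximations of prescribed size on finite search spaces. Hernández Castellanos and Schütze [9] gave a bounded archiver that almost surely reaches a Hausdorff approximation, with an accuracy computed during the run. Li et al. [12] survey the area. However, these guarantees do not give the best possible spacing.

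Optimal spacing has been established in special settings. Dupin [5] computed it when a finite bi-objective front is given in advance. Alghouass et al. [1] proved that a steady-state SPEA2 attains it on the OneMinMax benchmark. For the hypervolume indicator, Zitzler et al. [18] and Bringmann and Friedrich [2] studied how many offspring are needed to reach an optimal set. Their lower bounds assume that the indicator never decreases.

For continuous problems, Chen, Zou and Xie [3] introduced the *B*-Pareto set, which maximizes the smallest distance among $N$ points of the front. Their main result [3, Theorem 2] states almost sure convergence to this set on regular MOPs (RMOPs). These have convex continuous objectives and a bounded, simply connected front. However, their fitness function is defined through the equation of the Pareto front, so it is unavailable in black-box optimization. Moreover, the theorem fails as printed (Example 1 below).

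In this paper, we prove the following for MOEAs that keep $\mu\ge N$ solutions and create $\lambda$ offspring per generation.

1. Function values suffice for almost sure convergence on every continuous problem on a box whose objectives are each convex or Hölder continuous. This includes all RMOPs. An $(N+1)$ scheme is enough for two objectives, and $\mu+\lambda\ge2N$ is enough for any number of objectives (Theorem 1).
2. With at least three objectives and five variables, every MOEA that converges almost surely on all RMOPs has $\mu+\lambda\ge 2N$. It also converges arbitrarily slowly on some of them (Theorem 2).
3. No MOEA converges on all continuous problems, even in probability (Theorem 3).

Section 2 fixes the problem class and the notion of convergence. Section 3 presents the algorithm and proves its convergence, and Section 4 proves the negative results. Section 5 discusses their scope, and Section 6 concludes. Two geometric lemmas are proved in the appendices.

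## 2. Combining optimal diversity with black-box convergence

We consider the MOP

$$\min F(x)=(f_1(x),\dots,f_m(x)),\qquad x\in S_x, \tag{1}$$

where $m\ge2$, $S_x\subset\mathbb R^n$ is a compact box with non-empty interior, and $F$ is continuous. Let $S_y=F(S_x)$, and let $\nu$ be the uniform probability measure on $S_x$. Norms are Euclidean unless indicated otherwise. We write $\mathbf 1=(1,\dots,1)$ and $\sigma(y)=\sum_i y_i$.

The relation $y\preceq y'$ means $y_i\le y_i'$ for all $i$. The **Pareto front** $PF$ is the set of $\preceq$-minimal points of $S_y$. By compactness, for every $y\in S_y$ there is a $p\in PF$ with $p\preceq y$. A vector $y\in S_y$ is **weakly Pareto optimal** if no vector of $S_y$ is strictly smaller in every coordinate.

**Definition 1.** For $\eta>0$, let

$$M(\eta)=\inf_{x\in S_x}\nu\{x'\in S_x;\ F(x')\preceq F(x)+\eta\mathbf 1\}.$$

MOP (1) is **admissible** if at least one of the following holds.

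* **(T)** There are $c,\beta>0$ such that $M(\eta)\ge c\eta^\beta$ for $0<\eta\le1$.
* **(W)** Every weakly Pareto optimal vector belongs to $PF$.

**Lemma 1.** *For every MOP (1) and every $\eta>0$, $M(\eta)>0$. If each $f_i$ is convex or Hölder continuous, then (T) holds. If $F$ is Lipschitz, (T) holds with $\beta=n$.*

**Proof.** For $0<s\le1$, the set $(1-s)x+sS_x$ is contained in $S_x$ and has measure $s^n$. The first claim follows from uniform continuity.

On this set, a convex $f_i$ exceeds $f_i(x)$ by at most $s(\max f_i-\min f_i)$. A Hölder function with exponent $\tau\le 1$ exceeds it by $O(s^\tau)$. Hence there are $C\ge1$ and $\tau\in(0,1]$, independent of $x$, such that no objective increases by more than $Cs^\tau$. Taking $s=(\eta/C)^{1/\tau}$ gives (T) with $\beta=n/\tau$. □

In particular, every RMOP is admissible.

### 2.1. An optimally spread representation of the Pareto front

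Fix $N\ge2$. For a list $Y=(y^1,\dots,y^N)$ of vectors, define

$$div(Y)=\min_{i<j}\|y^i-y^j\|,\qquad \delta_N=\sup_{Y\in PF^N}div(Y).$$

The triangle inequality gives

$$|div(Y)-div(Z)|\le2\max_i\|y^i-z^i\|. \tag{2}$$

In [3], $div$ is maximized under a covering condition. An $N$-point set $Q\subseteq PF$ satisfies this condition if, for some member $y^*$ of a closest pair, every $y\in S_y$ satisfies $z\preceq y$ for some $z$ within distance $div(Q)$ of $Q\setminus\{y^*\}$. A maximizer is called a ***B*-Pareto front**, and its preimage a ***B*-Pareto set**. For closed fronts, the condition does not change the optimal value.

**Lemma 2.** *If $PF$ is closed and has at least $N$ points, then a B-Pareto front of size $N$ exists, and its value of $div$ is $\delta_N$.*

**Proof.** By compactness, $\delta_N>0$ is attained. Among the maximizers, choose $Q$ with the fewest pairs at distance $\delta_N$, and let $y^*$ belong to such a pair. Suppose that some $p\in PF$ is farther than $\delta_N$ from $Q\setminus\{y^*\}$. Replacing $y^*$ by $p$ keeps all distances at least $\delta_N$ and reduces the number of pairs at distance $\delta_N$, which is impossible. So all of $PF$ lies within $\delta_N$ of $Q\setminus\{y^*\}$, and $Q$ satisfies the covering condition. □

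If $PF$ is not closed, a maximizer need not exist. We keep $\delta_N$ as the target in that case.

### 2.2. Definition of convergence

Algorithm 1 describes the algorithms considered. Here $\mu\ge N$ and $\lambda\ge1$, and repeated solutions are allowed.

**Algorithm 1.** Black-box $(\mu+\lambda)$ MOEA

```
Evaluate an initial archive A(0) of at most μ solutions;
Report a list B(0) of N members of A(0);
for t = 0,1,2,... do
    Evaluate F at finitely many solutions;
    Name at most λ evaluated solutions as the offspring O(t);
    A(t+1) := at most μ members of A(t) ∪ O(t);
    Report a list B(t+1) of N members of A(t+1);
end for
```

Every choice may be any measurable function of a random seed and of all values observed so far. Thus, neither elitism nor a limit on auxiliary memory is assumed. For a list $\mathcal B$ of $N$ solutions, put

$$D(\mathcal B)=\frac1N\sum_{x\in\mathcal B}dist(F(x),PF),\qquad DIV(\mathcal B)=div(F(\mathcal B)).$$

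**Definition 2.** An MOEA **converges almost surely to the *B*-Pareto set of size $N$** if, with probability one, $D(\mathcal B^{(t)})\to0$ and $DIV(\mathcal B^{(t)})\to\delta_N$.

Under the hypotheses of Lemma 2, this is Definition 9 of [3], with the Euclidean distance to the front as the convergence metric.

**Example 1** (*The update rules of [3] can stall*). The problem $F(x)=(x,1-x)$ on $[0,1]$ is an RMOP in which every solution is Pareto optimal. Each of the three update rules of [3] requires either strict dominance or a strict decrease of a fitness that vanishes on the Pareto set. The archive therefore remains equal to the random initial population, and Theorem 2 of [3] does not hold as printed. No result of [3] is used below. □

## 3. Convergence to a *B*-Pareto front for admissible problems

A dominated solution can have a large distance from the other members of the archive. Solutions must therefore be moved close to the front before their diversity is compared. This has to be done without knowing the front and without destroying the spacing already reached.

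### 3.1. Construction of the fitness function

For $0<\alpha\le1$ and a reference vector $r$, define

$$\Phi_{\alpha,r}(y)=\max_i(y_i-r_i)+\alpha\,\sigma(y-r). \tag{3}$$

This is the augmented Tchebycheff function of Wierzbicki [17] and of Steuer and Choo [16]. We let $\alpha$ tend to zero, in the spirit of Henig's dilating cones [8]. A vector $y\in S_y$ is **$\varepsilon$-accurate** for $(\alpha,r)$ if $\Phi_{\alpha,r}(y)\le\min_{S_y}\Phi_{\alpha,r}+\varepsilon$.

**Lemma 3.**

*(a) If $y$ is $\varepsilon$-accurate for $(\alpha,r)$, then $dist(y,PF)\le\varepsilon/\alpha$.*

*(b) If, in addition, $0<\alpha'<\alpha$, $y'\in S_y$ and $\Phi_{\alpha',y}(y')\le0$, then*

$$\|y-y'\|\le\frac{(2m+1)\varepsilon}{\alpha-\alpha'}.$$

*(c) If $r^j\to p\in PF$, $\alpha_j\to0$, $y^j\in S_y$ and $\Phi_{\alpha_j,r^j}(y^j)\le0$, then $y^j\to p$.*

**Proof.** (a) Take $p\in PF$ with $p\preceq y$. Then $\Phi_{\alpha,r}(p)\le\Phi_{\alpha,r}(y)-\alpha\sigma(y-p)$. Hence $\|y-p\|\le\sigma(y-p)\le\varepsilon/\alpha$.

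(b) Let $w=y-y'$. The hypothesis says that $-w_i\le\alpha'\sigma(w)$ for all $i$. Summing over $i$ gives $\sigma(w)\ge0$, and so

$$\|w\|\le\|w\|_1=\sigma(w)+2\sum_i\max\{-w_i,0\}\le(2m+1)\sigma(w).$$

Furthermore,

$$\Phi_{\alpha,r}(y')\le\Phi_{\alpha,r}(y)+\max_i(-w_i)-\alpha\sigma(w)\le\Phi_{\alpha,r}(y)-(\alpha-\alpha')\sigma(w).$$

Since $y$ is $\varepsilon$-accurate, $\sigma(w)\le\varepsilon/(\alpha-\alpha')$.

(c) Every limit point $y$ of $(y^j)$ lies in $S_y$ and satisfies $y\preceq p$. Hence $y=p$. □

### 3.2. Description of the MOEA

We use the mutation of [3], namely $x'=x+z$, where the density $\varphi(z,x)$ is continuous and is positive whenever $x,x+z\in S_x$. An infeasible mutant is replaced by its parent. By compactness, there is a $c_0>0$ such that, conditionally on the past,

$$\mathbf P\{\mathrm{mutate}(x)\in H\}\ge c_0\,\nu(H)\quad\text{for all measurable }H\subseteq S_x. \tag{4}$$

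**Algorithm 2.** "Refine$_k$( )" function

```
Input: x;
r := F(x);  α := 1/k;
repeat 2^k times
    x' := mutate(x);
    if Φ_{α,r}(F(x')) < Φ_{α,r}(F(x)) then x := x';
end repeat
Output x
```

The objective vector $y$ of the output always satisfies $\Phi_{1/k,r}(y)\le\Phi_{1/k,r}(r)=0$.

**Algorithm 3.** The proposed MOEA

```
Initialize B = (x^1,...,x^N) arbitrarily;
for stage k = 1,2,... do
    Perform U1;
    Perform 2^k trials, all of kind U2 or all of kind U3;
end for
```

In stage $k$, a *candidate* is a solution $\mathrm{Refine}_k(\mathrm{mutate}(x^1))$. The updating strategies are as follows.

**U1** For $i=1,\dots,N$, replace $x^i$ by $\mathrm{Refine}_k(x^i)$.

**U2** Generate one candidate and choose a position of $\mathcal B$ uniformly at random. Put the candidate in this position unless $DIV(\mathcal B)$ would decrease.

**U3** Generate a list $\mathcal C$ of $N$ candidates. If $DIV(\mathcal C)\ge DIV(\mathcal B)$, set $\mathcal B=\mathcal C$.

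The idea of replacing the whole list in U3 comes from [3].

Each replacement in U1 and each trial U2 is one generation of an $(N+1)$ MOEA. A trial U3 can be carried out whenever $\mu+\lambda\ge2N$. The first $\min\{\mu-N,N-1\}$ candidates are stored in the spare positions of the archive, one per generation. The remaining candidates, of which there are at most $\lambda$, form the offspring of one further generation. Apart from counters, the only other storage is the reference vector and the two solutions in Algorithm 2.

### 3.3. Convergence to the *B*-Pareto set

We first show that candidates can approach any prescribed point of the front.

**Lemma 4.** *For every $p\in PF$ and $\rho>0$, there are $q>0$ and $k_0$ such that, in each stage $k\ge k_0$ and conditionally on any past, a candidate $x$ satisfies $\|F(x)-p\|\le\rho$ with probability at least $q$.*

**Proof.** By Lemma 3(c), there are $\rho'>0$ and $k_0$ such that, for $k\ge k_0$, every input with objective vector within $\rho'$ of $p$ gives an output within $\rho$ of $p$. These inputs include a non-empty relatively open subset of $S_x$, which has positive measure. The claim follows from (4). □

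Let $e_k$ be the largest distance from $PF$ of the objective vector of any output of $\mathrm{Refine}_k$. Let $e_k'$ be the largest displacement in the objective space caused by U1 in stage $k+1$.

**Proposition 1.** *On an admissible problem, $e_k\to0$ and $e_k'\to0$ almost surely.*

**Proof.** Consider one call of $\mathrm{Refine}_k$, and let $x^*$ minimize $\Phi_{1/k,r}\circ F$. If some mutant satisfies $F(x')\preceq F(x^*)+\eta\mathbf 1$, then the output is $(m+1)\eta$-accurate. Stage $k$ contains at most $N(2^k+1)$ calls. By (4),

$$\mathbf P\{\text{some output of stage }k\text{ is not }(m+1)\eta\text{-accurate}\}\le N(2^k+1)\,e^{-c_0M(\eta)2^k}. \tag{5}$$

At the end of stage $k$, every member of $\mathcal B$ is an output of that stage. We distinguish two cases.

1. Suppose that (T) holds. With $\eta=k^{-3}$, the bounds (5) are summable. By the Borel–Cantelli lemma and Lemma 3(a),(b), almost surely for all large $k$,
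$$e_k\le\frac{m+1}{k^{2}},\qquad e_k'\le\frac{(2m+1)(m+1)(k+1)}{k^{2}}.$$

2. Suppose that (W) holds. By Lemma 1, the bounds (5) are summable for every fixed $\eta>0$. So, almost surely, all outputs of stage $k$ are $\varepsilon_k$-accurate for some sequence $\varepsilon_k\to0$.

   Take output vectors $y^j$ from stages $k_j\to\infty$ with $y^j\to y$. If some $z\in S_y$ satisfied $z\preceq y-2\tau\mathbf 1$ with $\tau>0$, then $y^j$ would not be $\tau$-accurate for large $j$. Hence $y$ is weakly Pareto optimal, and $y\in PF$ by (W). By Lemma 3(c), any results of refining these solutions in stages $k_j+1$ also tend to $y$. Since $S_y$ is compact, $e_k\to0$ and $e'_k\to0$. □

With two objectives, a nearly optimal list can be reached by changing one entry at a time, even if the front is disconnected.

**Lemma 5.** *Let $m=2$ and $0<\varepsilon<\delta_N/3$, and let $p^1,\dots,p^N\in PF$ satisfy $div(p^1,\dots,p^N)\ge\delta_N-\varepsilon$. There is a $\rho>0$ with the following property. Every list whose entries lie within $\rho$ of $PF$ can be brought to $div\ge\delta_N-3\varepsilon$ by at most $N$ exchanges, none of which decreases $div$. Each exchange specifies a position and a target $p^i$, and any vector within $\rho$ of $p^i$ may be put in that position.*

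**Proof.** The proof is given in Appendix A. □

**Theorem 1.** *Let MOP (1) be admissible, and let the mutation satisfy (4). Algorithm 3 converges almost surely to the B-Pareto set of size $N$ in each of the following cases:*

*(a) $m=2$ and the trials are of kind U2, so that the algorithm is an $(N+1)$ MOEA;*

*(b) $m\ge2$ and the trials are of kind U3, which is possible whenever $\mu\ge N$ and $\mu+\lambda\ge2N$.*

**Proof.** During stage $k+1$, we have $D(\mathcal B)\le\max\{e_k,e_{k+1}\}$. Proposition 1 and (2) therefore give, almost surely,

$$D(\mathcal B^{(t)})\to0\qquad\text{and}\qquad\limsup_t DIV(\mathcal B^{(t)})\le\delta_N.$$

This settles the case $\delta_N=0$. Otherwise, fix $0<\varepsilon<\delta_N/3$ and $p^1,\dots,p^N\in PF$ with $div\ge\delta_N-\varepsilon$. Call a stage *good* if it ends with $DIV(\mathcal B)\ge\delta_N-3\varepsilon$. Note that trials never decrease $DIV(\mathcal B)$.

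In case (b), take $q$ and $k_0$ from Lemma 4 for $\rho=\varepsilon$ and all $N$ targets. For $k\ge k_0$, a trial has conditional probability at least $q^N$ of producing its $i$-th candidate within $\varepsilon$ of $p^i$ for every $i$. By (2), such a trial makes the stage good. So stage $k$ fails to be good with probability at most $(1-q^N)^{2^k}$.

In case (a), take $\rho$ from Lemma 5, and then $q$ and $k_0$ from Lemma 4. Divide the trials of stage $k\ge k_0$ into blocks of length $N$. Suppose that a block starts with all entries within $\rho$ of $PF$. Each exchange specified by Lemma 5 has conditional probability at least $q/N$ and is accepted by U2. The block thus ends with $DIV\ge\delta_N-3\varepsilon$ with conditional probability at least $(q/N)^N$. If $e_k\le\rho$, every block starts in this way. Conditioning block by block gives

$$\mathbf P\{e_k\le\rho\text{ and stage }k\text{ is not good}\}\le\bigl(1-(q/N)^N\bigr)^{\lfloor2^k/N\rfloor}.$$

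In both cases the bounds are summable. Together with $e_k\to0$, this shows that almost surely all sufficiently late stages are good. If stage $k$ is good, then (2) gives

$$DIV(\mathcal B)\ge\delta_N-3\varepsilon-2e_k'$$

throughout stage $k+1$. Since $e'_k\to0$, letting $\varepsilon$ tend to zero along a sequence yields $\liminf_tDIV(\mathcal B^{(t)})\ge\delta_N$ almost surely. □

The proof gives an explicit rate when the trade-offs between the objectives are bounded.

**Corollary 1.** *Suppose that $F$ is Lipschitz and that, for some $K>0$,*

$$\|y-p\|\le K\max_i(y_i-p_i)\quad\text{for all }p\in PF,\ y\in S_y. \tag{6}$$

*Then, almost surely, after $E$ evaluations of Algorithm 3 with U3,*

$$D(\mathcal B)+|DIV(\mathcal B)-\delta_N|=O\bigl((E^{-1/2}\log E)^{1/(nN)}\bigr).$$

**Proof.** Put $\rho_k=(k2^{-k})^{1/(nN)}$. Apply (5) with $\eta=(k^22^{-k})^{1/n}$. By Lemmas 1 and 3, almost surely $e_k+e_k'=O(k^2\eta)=o(\rho_k)$.

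Choose $N$ targets in $PF$ with $div\ge\delta_N-\rho_k$. Let $C=c_0^{-1/n}$, and use the sets in the proof of Lemma 1 with $s=C\rho_k$, for large $k$. With probability at least $\rho_k^n$, the reference vector $r$ of a candidate lies within $O(\rho_k)$ of a given target $p$. The output vector $y$ satisfies

$$\max_i(y_i-p_i)\le\|r-p\|+\frac{\sqrt m}{k}\bigl(\|r-p\|+\|y-p\|\bigr).$$

For $k\ge2K\sqrt m$, condition (6) then gives $\|y-p\|=O(\rho_k)$.

A trial therefore approaches all the targets with probability at least $k2^{-k}$, and all trials of stage $k$ fail with probability at most $e^{-k}$. As in Theorem 1, the error is almost surely $O(\rho_k)$ throughout stage $k+1$. During that stage, $E=\Theta(4^k)$. □

## 4. Necessity of the conditions

Both results in this section modify a problem infinitely often, each time in a region that the algorithm has probably not yet examined. This follows the pattern of slow-convergence arguments in statistics [4].

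### 4.1. Three or more objectives

We construct a convex problem with two competing arrangements of $N$ points. It suffices to take $m=3$ and $n=5$. The proofs are unchanged if constant objectives or unused variables are added, or if the box is rescaled.

Let

$$L(a,b)=(a+b,\ a-b,\ -2a),\qquad R=L([0,N-1]\times[-1,1]).$$

Then $R$ is a rectangle in the plane $\sigma=0$, and $\|L(a,b)\|^2=6a^2+2b^2$. Zigzags are the classical optimal packings of a narrow strip (see [6]). Here there are two of them:

$$Z_1=\bigl(L(i-1,(-1)^i)\bigr)_{i=1}^N,\qquad Z_2=\bigl(L(i-1,-(-1)^i)\bigr)_{i=1}^N.$$

A list has **type $j$** if, after reordering, each entry lies within $1/2$ of the corresponding entry of $Z_j$. The $2N$ points of $Z_1$ and $Z_2$ are at least $\sqrt6$ apart. Hence a list of type 1 and a list of type 2 together contain $2N$ vectors with mutual distances greater than 1.

**Lemma 6.** *There is a $\gamma\in(0,1)$ such that every list of $N$ vectors within $\gamma$ of $R$ with $div\ge\sqrt{14}-\gamma$ has type 1 or type 2.*

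**Proof.** Sort $N$ points of $R$ with $div\ge\sqrt{14}$ by their coordinate $a$. Consecutive points satisfy $6(\Delta a)^2+2(\Delta b)^2\ge14$ and $|\Delta b|\le2$, so $\Delta a\ge1$. The $N-1$ gaps sum to at most $N-1$. Thus $\Delta a=1$ and $|\Delta b|=2$ throughout, and the list is $Z_1$ or $Z_2$.

If the lemma were false, counterexamples with $\gamma\to0$ would have a subsequence converging to $Z_1$ or $Z_2$, up to order. This is a contradiction. □

Fix a small $\ell\in(0,\gamma/6]$ and put $\kappa=\ell/4$. A **profile** is a convex, non-increasing, $\frac14$-Lipschitz function $\psi:[0,1]\to[0,\kappa]$ with $\psi(0)=\kappa$ and $\psi(2\ell)=0$. Its **length** is its smallest zero. A **valley** is a convex Lipschitz function $v:[0,1]\to[0,\infty)$ that has a zero.

Given two profiles and a valley, define on $S_x=[0,N-1]\times[-1,1]\times[0,1]^3$

$$\begin{aligned}F(a,b,s_1,s_2,u)=L(a,b)&+\bigl(\max\{v(u),\psi_1(s_1)\}-\kappa,\ s_1,\ s_1\bigr)\\&+\bigl(s_2,\ \max\{v(u),\psi_2(s_2)\}-\kappa,\ s_2\bigr).\end{aligned} \tag{7}$$

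All three objectives are convex and Lipschitz. The front turns out to be $R$ with a short arc attached to the first point of each zigzag. The longer profile decides which zigzag is optimal.

**Lemma 7.** *If $\ell$ is small enough, there is a strictly increasing function $V:[0,2\ell]\to(\sqrt{14},\infty)$ such that the following hold for every valley and all profiles $\psi_1,\psi_2$ of lengths $l_1,l_2$.*

*(a) The front of (7) is compact, contractible and within $\gamma/2$ of $R$. In particular, (7) is an RMOP.*

*(b) Every list of type $j$ in $PF$ has $div\le V(l_j)$, and $\delta_N=V(\max\{l_1,l_2\})$.*

**Proof.** The proof is given in Appendix B. □

Fix such an $\ell$. A profile can be lengthened by an arbitrarily small change of its values, and this changes $F$ only where $v(u)$ is small. We hide the zero of $v$ with nested intervals, following the resisting oracles of Nemirovsky and Yudin [13].

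**Lemma 8.** *For every MOEA and every countable family of pairs of profiles, there is a valley $v$ such that, on each of the resulting problems (7), the MOEA almost surely never evaluates a solution with $v(u)=0$.*

**Proof.** For irrational $\theta\in(0,1)$, let $I_j$ be the closed dyadic interval of length $2^{-j}$ containing $\theta$. Put

$$v_\theta(u)=\sup_{j\ge0}2^{-j}dist(u,I_j).$$

This is a valley whose only zero is $\theta$. The supremum is attained because its terms are non-negative and tend to zero. Hence, for fixed $u$, the value $v_\theta(u)$ ranges over a countable set as $\theta$ varies.

Fix the profiles and the random seed. Each evaluated solution is determined by the earlier answers, and each evaluation has countably many possible answers. So only countably many solutions are evaluated over all choices of $\theta$. Consequently, the run evaluates a solution with $u=\theta$ for at most countably many $\theta$.

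By Fubini's theorem, for almost every $\theta$ this event has probability zero. Since the family is countable, one $\theta$ serves all its members. □

**Theorem 2.** *Let $m\ge3$, $n\ge5$ and $N\ge2$. Suppose that a $(\mu+\lambda)$ MOEA converges almost surely to the B-Pareto set of size $N$ on every Lipschitz RMOP with $m$ objectives, $n$ variables and a compact front. Then*

$$\mu+\lambda\ge2N.$$

*Moreover, for every sequence $\omega_t\to0$ there is such an RMOP on which, almost surely, each of the following happens for infinitely many $t$:*

*(a) every vector of $F(\mathcal B^{(t+1)})$ is at distance greater than 1 from every vector of $F(\mathcal B^{(t)})$;*

*(b) $\delta_N-DIV(\mathcal B^{(t)})>\omega_t$.*

**Proof.** Put $\ell_i=\ell(2-2^{-i})$, $\eta_0=1/4$ and $\eta_1=1/8$. We shall choose rational numbers $\eta_1>\eta_2>\dots>0$. For $1\le k\le\infty$, let $F_k$ be problem (7) with

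$$\psi_1(s)=\sup_{\substack{i\le k\\ i=0\text{ or }i\text{ odd}}}\eta_i\max\{\ell_i-s,0\},\qquad \psi_2(s)=\sup_{\substack{i\le k\\ i\text{ even}}}\eta_i\max\{\ell_i-s,0\}.$$

These are profiles, because $\eta_0\ell_0=\kappa$ and $\eta_i\ell_i\le\kappa$ for all $i$.

Let $j(k)=1$ for odd $k$ and $j(k)=2$ for even $k$. For finite $k$, profile $j(k)$ has length $\ell_k$ and the other has length $\ell_{k-1}$. For $k=\infty$, both have length $2\ell$.

Only countably many pairs of profiles can arise for finite $k$, whatever rationals are chosen. Fix $v$ by Lemma 8 for this family. The terms with $i>k$ are at most $\eta_{k+1}$, so

$$F_\infty=F_k\quad\text{at every solution with }v(u)\ge\eta_{k+1}. \tag{8}$$

The MOEA converges on each of these problems. By Lemmas 6 and 7, almost surely every sufficiently late reported list has type 1 or type 2.

For finite $k$, the type is eventually $j(k)$. Otherwise, a limit of reported lists would be a list in $PF$ of the other type with $div=\delta_N=V(\ell_k)>V(\ell_{k-1})$. This contradicts Lemma 7(b).

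Now suppose that $\eta_1,\dots,\eta_k$ have been chosen. On $F_k$, the diversity tends to $V(\ell_k)<V(2\ell)$. With $t_0=0$, we can therefore choose $t_k>t_{k-1}$ such that, with probability at least $1-2^{-k}$,

$$\text{the list reported at time }t_k\text{ has type }j(k)\text{ and }div<V(2\ell)-\omega_{t_k}. \tag{9}$$

Up to time $t_k$, the run on $F_k$ makes finitely many evaluations, almost surely all with $v(u)>0$. Choose a rational $\eta_{k+1}\in(0,\eta_k)$ so small that, with probability at least $1-2^{-k}$, they all have $v(u)\ge\eta_{k+1}$. This completes the induction.

Run the MOEA on $F_k$ and on $F_\infty$ with the same seed. By (8), the runs coincide up to time $t_k$ with probability at least $1-2^{-k}$. So (9) holds on $F_\infty$ with probability at least $1-2^{1-k}$. By the Borel–Cantelli lemma, it almost surely holds for all large $k$. Since $\delta_N=V(2\ell)$ for $F_\infty$, this proves (b).

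On $F_\infty$, every late reported list has one of the two types, and both types occur infinitely often. Thus, infinitely often, $F_\infty(\mathcal B^{(t)})$ has type 1 and $F_\infty(\mathcal B^{(t+1)})$ has type 2. This proves (a).

At such a time, $\mathcal B^{(t)}$ and $\mathcal B^{(t+1)}$ contain $2N$ distinct solutions. They all belong to $\mathcal A^{(t)}\cup\mathcal O^{(t)}$, which has at most $\mu+\lambda$ members. □

Theorems 1 and 2 together give the exact population size.

**Corollary 2.** *Fix $m\ge2$, $n\ge5$, $\mu\ge N\ge2$ and $\lambda\ge1$. Consider any class of admissible problems of these dimensions that contains the Lipschitz RMOPs. A $(\mu+\lambda)$ MOEA that converges almost surely to the B-Pareto set of size $N$ on the whole class exists if and only if*

$$m=2\qquad\text{or}\qquad\mu+\lambda\ge2N.$$

### 4.2. Arbitrary continuous problems

The next result shows that admissibility cannot be dropped from Theorem 1.

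**Theorem 3.** *Let $m,N\ge2$. For every MOEA, there is a continuous problem with $m$ objectives and one variable on which $DIV(\mathcal B^{(t)})$ does not converge to $\delta_N$ in probability.*

**Proof.** Suppose the contrary. By adding constant objectives, we may take $m=2$. We construct problems $F_k(x)=(x,w_k(x))$ on $[0,4]$, starting from $w_0(x)=\max\{-x,-1\}$. Choose $\zeta\in(0,1)$ with

$$\delta':=\frac{\sqrt2}{N-1}+3\zeta<\delta'':=\frac{\sqrt2}{N-3/2}.$$

Let $U_k=(1,1+\zeta)$ for even $k$ and $U_k=(3,4)$ for odd $k$. Put $d_k=-1-\zeta(1-2^{-k})$ for $k\ge0$, and $d_{-1}=-1$. Step $k\ge1$ will change the function only in $U_k$ and will create a unique global minimum there, of value $d_k$.

Once $F_{k-1}$ is defined, choose $t_{k-1}$, larger than all earlier times, such that on $F_{k-1}$

$$\mathbf P\bigl\{|DIV(\mathcal B^{(t_{k-1})})-\delta_N(F_{k-1})|\le(\delta''-\delta')/3\bigr\}\ge1-2^{-(k-1)}.$$

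The function $w_{k-1}$ takes the value $d_{k-2}$ in $U_k$. Hence the open set $\{x\in U_k;\ w_{k-1}(x)<d_{k-2}+\zeta2^{-k}\}$ is non-empty. The run on $F_{k-1}$ evaluates finitely many points by time $t_{k-1}$, so almost every point is evaluated with probability zero. Shrinking an interval around such a point gives a closed interval $H_k$ in this open set that the run visits by time $t_{k-1}$ with probability at most $2^{-k}$.

Let $\chi_k$ be the tent function supported on $H_k$ with peak value 1, and set

$$w_k=(1-\chi_k)w_{k-1}+\chi_kd_k.$$

This function has the required minimum, and $0\le w_{k-1}-w_k\le4\zeta2^{-k}$. Thus $F_k$ converges uniformly to a continuous $F$.

Every front contains the segment $\{(x,-x);\ 0\le x\le1\}$. For even $k$, the front lies within $\sqrt2\zeta$ of this segment, so $\delta_N(F_k)\le\delta'$ by (2). For odd $k$, it also contains a point with first coordinate greater than 3. Add to this point $N-1$ equally spaced points spanning the segment, or just $(0,0)$ if $N=2$. This gives $\delta_N(F_k)\ge\delta''$.

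Use the same seed for all problems. With probability at least $1-\sum_{i>k}2^{-i}=1-2^{-k}$, the runs on all $F_i$ with $i\ge k$ coincide up to time $t_k$. They then also coincide with the run on $F$. Hence, on $F$,

$$\mathbf P\bigl\{|DIV(\mathcal B^{(t_k)})-\delta_N(F_k)|\le(\delta''-\delta')/3\bigr\}\ge1-2^{1-k}.$$

The ranges for even and odd $k$ are separated by at least $(\delta''-\delta')/3$. This contradicts convergence in probability. □

### 4.3. Comparisons with other fixed population size methods

Bringmann and Friedrich [2] showed that archivers which never decrease the hypervolume can fail to reach its maximum when $\lambda<\mu$, whereas $\lambda=\mu$ suffices. For $\mu=N$ and $m\ge3$, Corollary 2 gives the same threshold for max-min spacing. The obstacle in [2] is a local optimum, which an algorithm that accepts deteriorations may leave. Theorem 2 covers such algorithms too, because it forces infinitely many complete replacements.

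The algorithm of [3] generates a population of $N$ offspring and sometimes a further $N$ mutants of the whole archive. By our results, simultaneous replacement of all $N$ reported solutions cannot be avoided in general with three or more objectives. With two objectives it is unnecessary.

## 5. Discussions

Theorem 1 strengthens the statement of [3, Theorem 2] in three ways. It needs no knowledge of the front, it allows non-convex problems and disconnected fronts, and it uses the smallest possible value of $\mu+\lambda$ in the sense of Corollary 2.

Any prescribed modulus of continuity could replace Hölder continuity. Such a modulus gives a positive lower bound on $M(\eta)$. The proof of Proposition 1 then applies if Algorithm 2 makes at least $k^2/M(k^{-3})$ mutations. By Theorem 3, no single algorithm serves all moduli.

The lower bound concerns exact almost sure convergence. It makes no claim about a fixed error tolerance or about convergence in probability. Our construction uses five variables, and the threshold for $n\le4$ and $m\ge3$ is not determined here.

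Algorithm 3 was designed to establish convergence, and we report no numerical experiments. The exponent in Corollary 1 deteriorates with $N$ and is not claimed to be optimal. By Theorem 2(b), some assumption beyond convexity and Lipschitz continuity is needed for a general rate.

## 6. Conclusions

We have proved that a black-box MOEA with a bounded archive converges almost surely to the *B*-Pareto set of every continuous problem on a box whose objectives are each convex or Hölder continuous. With two objectives, $N$ stored solutions and one offspring per generation suffice. With three or more objectives, $\mu+\lambda\ge2N$ suffices, and this is necessary already for convex problems in five variables. Continuity alone does not allow any convergent algorithm.

## Appendix A. Proof of Lemma 5

**Proof.** On the closure $\overline{PF}$, write $y\trianglelefteq z$ if $y_1\le z_1$ and $y_2\ge z_2$. This is a total order, and distances grow along it (compare [5, Proposition 2]). More precisely, if $y\trianglelefteq z\trianglelefteq w$, then $\langle z-y,w-z\rangle\ge0$, so

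$$\|w-y\|^2\ge\|z-y\|^2+\|w-z\|^2. \tag{A.1}$$

Let $\Delta$ be the diameter of $PF$, and put $\rho=\min\{\varepsilon/2,\ \varepsilon^2/(32\Delta)\}$.

Assign to each entry $y^i$ of the list $Y$ a point $z^i\in\overline{PF}$ with $\|y^i-z^i\|\le\rho$. Relabel so that $z^1\trianglelefteq\dots\trianglelefteq z^N$ and $p^1\trianglelefteq\dots\trianglelefteq p^N$. Call an index $i$ *settled* if $\|y^i-p^i\|\le\varepsilon$. If all indices are settled, then $div(Y)\ge\delta_N-3\varepsilon$ by (2).

Suppose that $div(Y)<\delta_N-3\varepsilon$, so that some index is unsettled. After reversing the order and the labels if necessary, some unsettled $i$ satisfies $p^i\trianglelefteq z^i$. Take the smallest such $i$, and replace $y^i$ by any $y'$ within $\rho$ of $p^i$. We check the distances from $y'$ to the other entries.

1. Let $j<i$ be unsettled. By the choice of $i$, we have $z^j\trianglelefteq p^j\trianglelefteq p^i$. Then (A.1) gives $\|z^j-p^i\|\ge\delta_N-\varepsilon$. Hence $\|y'-y^j\|\ge\delta_N-\varepsilon-2\rho>div(Y)$.

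2. Let $j<i$ be settled. Then $\|y'-y^j\|\ge\delta_N-2\varepsilon-\rho>div(Y)$. Also,
$$\|z^j-p^j\|\le3\varepsilon/2<\delta_N-\varepsilon\le\|p^i-p^j\|.$$
By (A.1), this excludes $p^i\trianglelefteq z^j$. So $z^j\trianglelefteq p^i$ in this case too.

3. Let $j>i$. Then $p^i\trianglelefteq z^i\trianglelefteq z^j$, and $\|p^i-z^i\|\ge\varepsilon/2$ because $i$ is unsettled. By (A.1),
$$\|p^i-z^j\|-\|z^i-z^j\|\ge\frac{(\varepsilon/2)^2}{2\Delta}\ge4\rho.$$
Hence $\|y'-y^j\|\ge\|y^i-y^j\|\ge div(Y)$.

Thus the exchange does not decrease $div$. Assigning $z^i:=p^i$ to the new entry keeps the points $z^j$ in order. Index $i$ is now settled and the other entries are unchanged, so at most $N$ exchanges are needed. □

## Appendix B. Proof of Lemma 7

**Proof.** (a) Define the arcs

$$W_1=\{L(0,-1)+(\psi_1(s)-\kappa,\ s,\ s);\ 0\le s\le l_1\},$$

$$W_2=\{L(0,1)+(s,\ \psi_2(s)-\kappa,\ s);\ 0\le s\le l_2\}.$$

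We show that $PF$ equals $Q:=R\cup W_1\cup W_2$, which is a subset of $S_y$.

Moving $u$ to a zero of $v$ increases no objective. So every point of $PF$ is the image of a Pareto solution with $v(u)=0$. Consider such a solution with $s_1>0$. Then $s_1\le l_1$, since otherwise decreasing $s_1$ gives a dominating vector.

Decreasing $s_1$ by a small $\tau>0$ changes $F$ by a vector $\preceq(\tau/4,-\tau,-\tau)$. Combine this with a second move as follows.

| Condition | Second move | Upper bound on the total change |
|---|---|---|
| $s_2>0$ | decrease $s_2$ by $\tau$ | $(-3\tau/4,\ -3\tau/4,\ -2\tau)$ |
| $a>0$ | decrease $a$ by $\tau/4$ | $(0,\ -5\tau/4,\ -\tau/2)$ |
| $b>-1$ | decrease $b$ by $\tau/4$ | $(0,\ -3\tau/4,\ -\tau)$ |

Each line contradicts Pareto optimality. Hence $s_2=a=0$ and $b=-1$, and the vector lies in $W_1$. By symmetry, $s_2>0$ leads to $W_2$. The case $s_1=s_2=0$ leads to $R$. Thus $PF\subseteq Q$.

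For equality, it suffices to show that no point of $Q$ dominates another. We have $\sigma=0$ on $R$, and $\sigma\ge7s/4$ at the point of either arc with parameter $s$. So no point of $R$ is dominated.

A point of $W_1$ with $s>0$ has first coordinate less than $-1$, whereas the first coordinate is at least $-1$ on $R\cup W_2$. Along $W_1$, the second coordinate strictly increases. The first strictly decreases, because $\psi_1$ is convex and positive before its first zero. So no point of $W_1$ is dominated. The same holds for $W_2$, and therefore $PF=Q$.

Each arc meets $R$ only in its initial corner and stays within $3\ell\le\gamma/2$ of that corner. In particular, the arcs are disjoint. This proves (a).

(b) For $a,c,s\ge0$ and $|b|\le1$, put

$$\begin{aligned}h(a,b,c,s)&=\|L(0,-1)+(-c,s,s)-L(a,b)\|^2\\&=(1+a+b+c)^2+(1-a+b+s)^2+(2a+s)^2.\end{aligned}$$

Its partial derivatives with respect to $a,b,c,s$ are

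$$12a+2c+2s,\qquad2(2+2b+c+s),\qquad2(1+a+b+c),\qquad2(1+a+b+2s).$$

So $h$ is non-decreasing in every variable. Also, $h(a,b,0,0)=6a^2+2(1+b)^2$.

Let $a(g)=N-1-(N-2)g$. For $g\ge1$ with $a(g)\ge0$ and for $0\le l\le2\ell$, define

$$G(g,l)=h(a(g),1,\kappa,l)-6g^2-8.$$

This function is strictly decreasing in $g$ and strictly increasing in $l$. Moreover, $G(1,l)>0$ because $\kappa>0$.

Put $g^*=1+1/(10N)$. As $\ell\to0$, the value $G(g^*,2\ell)$ tends to $6a(g^*)^2-6(g^*)^2<0$. Take $\ell$ so small that $G(g^*,2\ell)<0$. Then $G(\cdot,l)$ has a unique zero $g_l\in(1,g^*)$, which is strictly increasing in $l$. Define

$$V(l)=\sqrt{6g_l^2+8}.$$

*Upper bound.* Let $(y^1,\dots,y^N)$ be a list of type 1 in $PF$, in the order of $Z_1$. The arcs stay within $1/2$ of their corners. Hence $y^1\in R\cup W_1$, and $y^i=L(a_i,b_i)\in R$ for $i\ge2$, with $a_2<\dots<a_N$.

We may assume $div\ge\sqrt{14}$, and we write $div^2=6g^2+8$ with $g\ge1$. Then $a_{i+1}-a_i\ge g$ for $2\le i<N$, so $0\le a_2\le a(g)$.

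If $y^1\in W_1$, then $\|y^1-y^2\|^2\le h(a_2,b_2,\kappa,l_1)$. If $y^1=L(a_1,b_1)\in R$, then $0\le a_1\le a_2$ and $-1\le b_1\le b_2$, so $\|y^1-y^2\|^2\le h(a_2,b_2,0,0)$. In both cases,

$$6g^2+8\le h(a(g),1,\kappa,l_1).$$

Therefore $g\le g_{l_1}$, that is, $div\le V(l_1)$.

*Attainment.* Let $g=g_{l_1}$. Take the end point $L(0,-1)+(-\kappa,l_1,l_1)$ of $W_1$, followed by the points

$$L\bigl(a(g)+(i-2)g,\ (-1)^i\bigr)\in R,\qquad i=2,\dots,N.$$

Consecutive points are at distance $V(l_1)$. Since $a(g)\ge0.9$ and $g\ge1$, every other pair has squared distance at least $6\cdot1.9^2>21$. On the other hand, $V(l_1)^2\le6\cdot1.05^2+8<15$. So this list has $div=V(l_1)$.

Exchanging the first two objectives gives the same two statements for type 2 and $l_2$. Finally, an optimal list exists by compactness and has $div>\sqrt{14}$. By (a) and Lemma 6, it has type 1 or type 2. Hence $\delta_N=V(\max\{l_1,l_2\})$. □

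## References

[1] Y. Alghouass, B. Doerr, M.S. Krejca, M. Lagmah, Proven approximation guarantees in multi-objective optimization: SPEA2 beats NSGA-II, arXiv:2505.01323, 2025.

[2] K. Bringmann, T. Friedrich, Convergence of hypervolume-based archiving algorithms, IEEE Transactions on Evolutionary Computation 18 (2014) 643–657.

[3] Y. Chen, X. Zou, W. Xie, Convergence of multi-objective evolutionary algorithms to a uniformly distributed representation of the Pareto front, Information Sciences 181 (2011) 3336–3355.

[4] L. Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, IEEE Transactions on Pattern Analysis and Machine Intelligence 4 (1982) 154–157.

[5] N. Dupin, Polynomial algorithms for p-dispersion problems in a 2d Pareto front, arXiv:2002.11830, 2020.

[6] Z. Füredi, The densest packing of equal circles into a parallel strip, Discrete & Computational Geometry 6 (1991) 95–106.

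[7] T. Hanne, On the convergence of multiobjective evolutionary algorithms, European Journal of Operational Research 117 (1999) 553–564.

[8] M.I. Henig, Proper efficiency with respect to cones, Journal of Optimization Theory and Applications 36 (1982) 387–407.

[9] C.I. Hernández Castellanos, O. Schütze, A bounded archiver for Hausdorff approximations of the Pareto front for multi-objective evolutionary algorithms, Mathematical and Computational Applications 27 (2022) 48.

[10] M. Laumanns, L. Thiele, K. Deb, E. Zitzler, Combining convergence and diversity in evolutionary multiobjective optimization, Evolutionary Computation 10 (2002) 263–282.

[11] M. Laumanns, R. Zenklusen, Stochastic convergence of random search methods to fixed size Pareto front approximations, European Journal of Operational Research 213 (2011) 414–421.

[12] M. Li, M. López-Ibáñez, X. Yao, Multi-objective archiving, arXiv:2303.09685, 2023.

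[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[14] G. Rudolph, A. Agapie, Convergence properties of some multi-objective evolutionary algorithms, in: Proceedings of the 2000 Congress on Evolutionary Computation, IEEE Press, 2000, pp. 1010–1016.

[15] O. Schütze, M. Laumanns, E. Tantar, C.A. Coello Coello, E.G. Talbi, Convergence of stochastic search algorithms to gap-free Pareto front approximations, in: Proceedings of GECCO 2007, ACM, 2007, pp. 892–901.

[16] R.E. Steuer, E.-U. Choo, An interactive weighted Tchebycheff procedure for multiple objective programming, Mathematical Programming 26 (1983) 326–344.

[17] A.P. Wierzbicki, The use of reference objectives in multiobjective optimization, in: G. Fandel, T. Gal (Eds.), Multiple Criteria Decision Making Theory and Application, Springer, 1980, pp. 468–486.

[18] E. Zitzler, L. Thiele, J. Bader, On set-based multiobjective optimization, IEEE Transactions on Evolutionary Computation 14 (2010) 58–79.
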